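# Second-order conditions in $C^{1,1}$ constrained vector optimization with a common objective multiplier at almost every efficient value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem $\min_C f(x)$, $g(x)\in b-K$, where $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^{1,1}$, and $C\ne\mathbb R^m$ and $K$ are closed convex cones with nonempty interiors. In the second-order conditions of Ginchev, Guerraggio and Rocca, the multiplier $(\xi,\eta)$ changes with the direction and with the element of the Dini derivative. We show that in the necessary conditions, taken with the curvature of $K$, the vector $\xi$ can be fixed up to a nonnegative factor at all weak minimizers whose values avoid a set of zero $(m-1)$-dimensional Hausdorff measure. No constraint qualification is needed. In the sufficient conditions $\xi$ can be fixed in the same way outside a countably $(m-2)$-rectifiable set of points, provided the Dini derivative is single-valued at the point and $K$ is a countable union of $C^2$ manifolds. For almost every $b$, again outside a null set of values, the whole pair can be fixed in the necessary conditions, and the sufficient conditions characterize isolated minimizers of order two without a constraint qualification. Examples show that neither exceptional set can be dispensed with and that both extra hypotheses are needed.

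**Key words:** Vector optimization, $C^{1,1}$ data, Dini derivatives, Second-order conditions, Common multipliers, Isolated minimizers.

**Math. Subject Classification:** 90C29, 90C46, 90C31, 49J52.

## 1 Introduction

The subject of this paper is the problem

$$\min{}_C f(x),\qquad g(x)\in b-K. \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^{1,1}$, that is, they have locally Lipschitz derivatives. The cones $C\subset\mathbb R^m$ and $K\subset\mathbb R^p$ are closed and convex with nonempty interiors, and $C\neq\mathbb R^m$. We call $b\in\mathbb R^p$ the level.

Ginchev, Guerraggio and Rocca [12, Theorem 5], extending [16], gave second-order necessary and sufficient conditions for (1) with $b=0$. Their conditions ask for a multiplier $(\xi,\eta)$ for each critical direction and each element of the second-order Dini derivative. Later work weakened the smoothness assumptions [5, 11, 14] and took account of the curvature of $K$ [10, 13]. It did not remove the dependence of the multiplier on the direction.

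Multipliers that serve many directions at once are known for smooth scalar problems under hypotheses on the multiplier set or on the rank of the Jacobian [4, 17, 2]. They are also known for generically perturbed problems whose data are highly smooth [20] or semialgebraic [9]. The generic results rest on theorems of Sard type, which fail for $C^{1,1}$ maps in many variables.

We prove that the dependence of $\xi$ on the direction is exceptional in *every* problem (1). In the necessary conditions it is confined to a null set of efficient values. In the sufficient conditions, for single-valued Dini derivatives and piecewise smooth $K$, it is confined to an $(m-2)$-dimensional set of points. This is Theorem 1, in which the problem is not perturbed. Theorem 2 shows that at almost every level, outside a null set of values, $\eta$ can also be fixed in the necessary conditions, and the sufficient conditions can be reversed without a constraint qualification. These results hold outside exceptional sets, and the examples show that they cannot hold everywhere.

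Section 2 fixes the notation, and Section 3 recalls the conditions with variable multipliers. Section 4 contains the main theorem. Section 5 deals with the reversal and answers a question left open in [12]. Section 6 discusses sharpness.

## 2 Preliminaries

Norms are Euclidean, $d(\cdot,\cdot)$ is the distance, and $\mathcal H^s$ is the Hausdorff measure. For a cone $M$ we denote by $M'$ the positive polar and put $M^\circ=-M'$. A set is *countably $\ell$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^\ell$. For $\ell=0$ this means countable, and for $\ell<0$ empty.

We call $K$ *stratified* if it is a countable union of $C^2$ submanifolds of $\mathbb R^p$. All semialgebraic cones are stratified, in particular the polyhedral, Lorentz and semidefinite ones.

A feasible point $x^0$ is a *w-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all feasible $x$ near $x^0$. Then $f(x^0)$ is called an *efficient value*. The point is an *i-minimizer of order two* if, for some $\alpha>0$,

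$$d(f(x)-f(x^0),-C)\ge\alpha\|x-x^0\|^2$$

for all feasible $x$ near $x^0$. Every such point is a w-minimizer.

Put $\Phi=(f,g)$ and $Q=C\times K$. At a feasible point $x^0$ let

$$y^0=(f(x^0),b),\qquad A=\Phi'(x^0),\qquad D=y^0-\Phi(x^0)-Q,\qquad T=\operatorname{cl}\operatorname{cone}D .$$

The set $D$ is convex and contains $0$. A direction $u$ is *critical* if $Au\in T$. The set of multipliers is

$$\Delta=\{\lambda=(\xi,\eta)\in Q'\setminus\{0\}\mid \langle\eta,g(x^0)-b\rangle=0,\ A^{\top}\lambda=0\}=(T+\operatorname{im}A)^\circ\setminus\{0\}.$$

The second-order Dini derivative $\Phi''_u(x^0)$ is the set of cluster points, as $t\to0^+$, of

$$\Psi_t(u)=\frac2{t^2}\big(\Phi(x^0+tu)-\Phi(x^0)-tAu\big).$$

On bounded sets the maps $\Psi_t$ are bounded and Lipschitz, uniformly for small $t$ [12, Lemma 1]. Hence the cluster points do not change if $u$ is replaced by directions tending to $u$. We say that the Dini derivative is *single-valued at $x^0$* if $\Phi''_u(x^0)$ is a singleton for every $u$. This holds when $\Phi$ is twice differentiable at $x^0$.

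To include the curvature of $K$, let $W(u)$ be the set of all limits

$$w=\lim_j\frac2{t_j^2}\big(\Phi(x^0+t_ju_j)+q_j-y^0\big),\qquad t_j\to0^+,\quad u_j\to u,\quad q_j\in Q. \tag{2}$$

This set is closed, and $0\in W(0)$.

**Lemma 1** *Let $x^0$ be feasible.*

(a) *If $w\in W(u)$, then $u$ is critical, and there is $w'\in\Phi''_u(x^0)$ with $\langle\lambda,w'\rangle\le\langle\lambda,w\rangle$ for all $\lambda\in\Delta$.*

(b) *Let $u$ be critical, let $(y,z)\in\Phi''_u(x^0)$, and let $r\in\mathbb R^p$ satisfy $d(g(x^0)+tg'(x^0)u+\frac12t^2r,\,b-K)=o(t^2)$. Then $(y,z-r)\in W(u)$. If $K$ is polyhedral, one may take $r=0$.*

(c) *$W(u)+\operatorname{im}A-T\subset W(u)$.*

(d) *Let $O$ be a nonempty open convex cone disjoint from $W(u)$. For each $w\in W(u)$ there is $\lambda\in\Delta\cap O^\circ$ with $\langle\lambda,w\rangle\ge0$.*

**Proof.** With $d_j=y^0-\Phi(x^0)-q_j\in D$, the quotient in (2) equals

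$$\Psi_{t_j}(u_j)+\frac2{t_j^2}(t_jAu_j-d_j). \tag{3}$$

(a) Along a subsequence the first term tends to some $w'\in\Phi''_u(x^0)$. The second term then converges, so $d_j/t_j\to Au$ and $Au\in T$. Its scalar product with any $\lambda\in\Delta$ is nonnegative.

(b) Take $u_j=u$, a sequence $t_j$ that realizes $(y,z)$, and $d_j=t_jAu+\frac12t_j^2(0,r)+o(t_j^2)\in D$. For polyhedral $K$ the cone generated by $D$ is closed, so $tAu\in D$ for small $t$.

(c) Let $v\in\mathbb R^n$ and $c\in\operatorname{cone}D$. In (3) replace $u_j$ by $(1-t_j)u_j+\frac12t_jv$ and $d_j$ by $(1-t_j)d_j+\frac12t_j^2c$. The latter point lies in $D$ for large $j$. The new limit is $w+Av-c$. Since $W(u)$ is closed, the claim follows.

(d) By (c), the convex set $w+\operatorname{im}A-T$ misses $O$. Separation gives $\lambda\ne0$ that is nonpositive on $O$ and nonnegative on this set. Hence $\lambda\in(T+\operatorname{im}A)^\circ$ and $\langle\lambda,w\rangle\ge0$. $\square$

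## 3 Conditions with variable multipliers

For $\Lambda\subset\Delta$ consider the conditions

$$\mathbb N(\Lambda):\qquad \forall u\in\mathbb R^n\quad\forall w\in W(u)\quad\exists\lambda\in\Lambda:\quad\langle\lambda,w\rangle\ge0,$$

$$\mathbb S(\Lambda):\qquad \forall u\ne0\quad\forall w\in W(u)\quad\exists\lambda\in\Lambda:\quad\langle\lambda,w\rangle>0.$$

If $K$ is polyhedral, Lemma 1(a),(b) shows that one may equivalently let $u$ run over the critical directions and $w$ over $\Phi''_u(x^0)$. Then $\mathbb N(\Delta)$ and $\mathbb S(\Delta)$ are exactly the necessary and the sufficient conditions of [12, Theorem 5].

For general $K$, the sufficient conditions of [12] imply $\mathbb S(\Delta)$ by Lemma 1(a). The necessary conditions as printed there need the correction $r$ of Lemma 1(b). This is the envelope-like effect of Kawasaki [15]; see also [13].

**Example 1** Let $K\subset\mathbb R^3$ be the Lorentz cone, $C=\mathbb R_+$, $b=0$, $g(x)=-(1,x_1,x_2)$ and $f(x)=x_2-x_1^2/4$. The feasible set is the unit disc, and $x^0=(0,-1)$ is a minimizer. The direction $u=(1,0)$ is critical and $\Phi''_u(x^0)=\{(-\frac12,0)\}$. Every multiplier has $\xi>0$, so the uncorrected inequality fails.

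The constraint is *metrically subregular* at $x^0$ if, for some $\kappa$ and all $x$ near $x^0$, the distance from $x$ to the feasible set is at most $\kappa\,d(g(x),b-K)$.

We do not claim the next statement as new. It is a convenient form of results in [10, 12, 13], and (4) describes the essential minimizers of Gfrerer [10].

**Proposition 1** *Every w-minimizer satisfies $\mathbb N(\Delta)$. At a feasible point $x^0$, condition $\mathbb S(\Delta)$ holds if and only if, for some $\alpha>0$,*

$$d(\Phi(x)-y^0,-Q)\ge\alpha\|x-x^0\|^2\quad\text{for all }x\text{ near }x^0. \tag{4}$$

*In that case $x^0$ is an i-minimizer of order two. Conversely, an i-minimizer of order two at which the constraint is metrically subregular satisfies $\mathbb S(\Delta)$.*

**Proof.** If the limit (2) lies in $-\operatorname{int}Q$, then for large $j$ the points $x^0+t_ju_j$ are feasible and strictly dominate $x^0$. So at a w-minimizer Lemma 1(d) applies with $O=-\operatorname{int}Q$.

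By compactness of the unit sphere, (4) means that $0\notin W(u)$ for all $u\ne0$. This clearly follows from $\mathbb S(\Delta)$. If $\mathbb S(\Delta)$ fails at $u$ and $w$, then $w\in(T+\operatorname{im}A)^{\circ\circ}=\operatorname{cl}(T+\operatorname{im}A)$. Lemma 1(c) and the closedness of $W(u)$ then give $0\in W(u)$.

For feasible $x$, inequality (4) is the definition of an i-minimizer of order two. For the converse, let $\delta$ be the left side of (4) and let $x'$ be a feasible point nearest to $x$. Then $\|x-x'\|\le\kappa\delta$, so $d(f(x')-f(x^0),-C)=O(\delta)$. Hence $\|x'-x^0\|^2=O(\delta)$, and (4) follows. $\square$

## 4 Conditions with a common objective multiplier

For $\xi^0\in C'\setminus\{0\}$ put

$$\Delta(\xi^0)=\{(\xi,\eta)\in\Delta\mid \xi=\theta\xi^0\text{ for some }\theta\ge0\}.$$

This is the set of Fritz John multipliers of the single scalar problem with objective $\langle\xi^0,f\rangle$. We need two lemmas.

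Fix $c^*\in\operatorname{int}C$. Let $\mathcal B$ be the countable family of closed balls in $\mathbb R^n$ with rational centre and radius. For $B\in\mathcal B$ define

$$V_B(a,b)=\inf\{\tau\in\mathbb R\mid f(x)\in a+\tau c^*-C\ \text{ and }\ g(x)\in b-K\ \text{ for some }x\in B\}.$$

This is the value of the scalarization of Pascoletti and Serafini [18], restricted to $B$. Since $C\ne\mathbb R^m$, it is finite exactly when $b\in g(B)+K$. It is nonincreasing along $Q$, and

$$V_B(a+sc^*,b)=V_B(a,b)-s,\qquad V_B(\Phi(x)+q)\le0\quad(x\in B,\ q\in Q). \tag{5}$$

As $c^*\in\operatorname{int}C$, monotonicity and the first relation show that $V_B(\cdot,b)$ is Lipschitz when it is finite. If $x^0$ is a w-minimizer, then $V_B(f(x^0),b)=0$ for every sufficiently small $B$ containing $x^0$.

**Lemma 2** *Let $Y\subset\mathbb R^m$ be Lebesgue null, with $Y+\mathbb Rc^*=Y$. At each level $b$, the efficient values belonging to $Y$ form an $\mathcal H^{m-1}$-null set.*

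**Proof.** Let $H$ be the hyperplane orthogonal to $c^*$. By Fubini's theorem, $\mathcal H^{m-1}(Y\cap H)=0$. By (5), each efficient value in $Y$ lies in the image of $Y\cap H$ under one of the countably many Lipschitz maps $a\mapsto a+V_B(a,b)c^*$. $\square$

The second lemma takes the place of Sard's theorem. Its last step is the usual criterion for rectifiability in terms of contingent cones; compare [1].

**Lemma 3** *Let $F=(F_1,F_2)$ be a $C^{1,1}$ map on an open subset of $\mathbb R^s$, where $F_2$ may be absent. Fix a vector $b$ and an integer $\ell$. Let $E$ be the set of points $z$ with $F_2(z)=b$ such that*

(i) *the Dini derivative of $F$ is single-valued at $z$;*

(ii) *$F''_v(z)\notin\operatorname{im}F'(z)$ for all $v\in\ker F'(z)\setminus\{0\}$;*

(iii) *$\dim F_1'(z)(\ker F_2'(z))\le\ell$.*

*Then $E$ is countably $\ell$-rectifiable.*

**Proof.** We may assume $\ell\ge0$. It suffices to treat $E_r=\{z\in E\mid\operatorname{rank}F'(z)=r\}$ for each $r$. Fix $z\in E_r$ and put $J=F'(z)$. Let $v\ne0$ belong to the contingent cone of $E_r$ at $z$, so that $z_j=z+t_jv_j\in E_r$ with $t_j\to0^+$ and $v_j\to v$. Clearly $F_2'(z)v=0$. We claim that $Jv\ne0$.

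By (i), for each $\sigma>0$ the quantity

$$\frac2{t^2}\big(F(z+t\sigma v)-F(z)-t\sigma Jv\big)$$

tends to $\sigma^2F''_v(z)$ as $t\to0^+$. Its derivative in $\sigma$ is Lipschitz on bounded intervals, uniformly in small $t$. Hence the derivatives converge too, and at $\sigma=1$ we obtain

$$\frac1t\big(F'(z+tv)-J\big)v\to F''_v(z). \tag{6}$$

Suppose that $Jv=0$. The kernels of $F'(z_j)$ have the same dimension as $\ker J$, so they converge to it. Choose $h_j\in\ker F'(z_j)$ with $h_j\to v$. Since $F'$ is locally Lipschitz, (6) gives

$$F''_v(z)=\lim_j\frac1{t_j}\big(F'(z_j)-J\big)h_j=-\lim_j\frac1{t_j}Jh_j\in\operatorname{im}J .$$

This contradicts (ii) and proves the claim.

Thus the contingent cone lies in $\ker F_2'(z)$ and meets $\ker J$ only at $0$. By (iii), $\ker J$ has codimension at most $\ell$ in $\ker F_2'(z)$. So there is a linear map $P:\mathbb R^s\to\mathbb R^\ell$ that vanishes at no unit vector of the contingent cone. By compactness we may take $P$ rational, and there is a positive integer $i$ such that

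$$\|P(z'-z)\|\ge\frac1i\|z'-z\|\quad\text{for all }z'\in E_r\text{ with }\|z'-z\|\le\frac1i .$$

Divide $E_r$ according to the pair $(P,i)$, and then into sets of diameter at most $1/i$. On each of these countably many pieces, $P$ has a Lipschitz inverse. $\square$

**Theorem 1 (Second-order conditions, common objective multiplier)** *Let $f$ and $g$ be $C^{1,1}$, let $C\ne\mathbb R^m$ and $K$ be closed convex cones with nonempty interiors, and let $b$ be any level.*

**(Necessary Conditions)** *There is a set $Z\subset\mathbb R^m$ with $\mathcal H^{m-1}(Z)=0$ such that each w-minimizer $x^0$ of (1) with $f(x^0)\notin Z$ satisfies $\mathbb N(\Delta(\xi^0))$ for some $\xi^0\in C'\setminus\{0\}$.*

**(Sufficient Conditions)** *Let $K$ be stratified. There is a countably $(m-2)$-rectifiable set $\Sigma\subset\mathbb R^n$ such that, at each feasible $x^0\notin\Sigma$ where the Dini derivative is single-valued, $\mathbb S(\Delta)$ implies $\Delta=\Delta(\xi^0)$ for some $\xi^0\in C'\setminus\{0\}$. If the constraint is metrically subregular at such a point, then $x^0$ is an i-minimizer of order two if and only if $\mathbb S(\Delta(\xi^0))$ holds for some $\xi^0\in C'\setminus\{0\}$.*

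**Proof. Necessary Conditions.** Let $Y$ be the set of $a\in\mathbb R^m$ at which one of the finite functions $V_B(\cdot,b)$ is not differentiable. By Rademacher's theorem and (5), $Y$ is null and invariant under translation along $c^*$. Let $Z$ be the set of efficient values in $Y$. By Lemma 2, $\mathcal H^{m-1}(Z)=0$.

Let $x^0$ be a w-minimizer with $f(x^0)\notin Z$. Choose $B\in\mathcal B$ with $x^0\in\operatorname{int}B$ and $V_B(f(x^0),b)=0$. Put $\xi^0=-\nabla_aV_B(f(x^0),b)$. Monotonicity gives $\xi^0\in C'$, and (5) gives $\langle\xi^0,c^*\rangle=1$. For feasible $x\in B$ and $c\in C$ we have $V_B(f(x)+c,b)\le0$. Therefore

$$\langle\xi^0,f(x)+c-f(x^0)\rangle\ge-o\big(\|f(x)+c-f(x^0)\|\big). \tag{7}$$

Consider the open convex cone

$$O=\{(y,z)\mid\langle\xi^0,y\rangle<0,\ z\in-\operatorname{int}K\}.$$

Suppose that $(y,z)\in O\cap W(u)$. In (2) write $x_j=x^0+t_ju_j$ and $q_j=(c_j,k_j)$. Then

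$$g(x_j)+k_j-b=\tfrac12t_j^2(z+o(1))\in-K$$

for large $j$, so $x_j$ is feasible. Moreover,

$$f(x_j)+c_j-f(x^0)=\tfrac12t_j^2(y+o(1)).$$

Now (7) gives $\langle\xi^0,y\rangle\ge0$, a contradiction. Thus $O$ misses $W(u)$ for every $u$. Since $O^\circ=\mathbb R_+\xi^0\times K'$, Lemma 1(d) yields $\mathbb N(\Delta(\xi^0))$.

**Sufficient Conditions.** Cover $K$ by the images of countably many $C^2$ immersions $\psi:U\to K$, each defined on an open subset of a Euclidean space, possibly of dimension zero. For each of them put

$$F(x,\omega)=(F_1,F_2)(x,\omega)=\big(f(x),\,g(x)+\psi(\omega)\big). \tag{8}$$

Apply Lemma 3 with $\ell=m-2$. Let $\Sigma$ be the union of the projections to $\mathbb R^n$ of the resulting sets $E$. It is countably $(m-2)$-rectifiable.

Let $x^0$ be feasible, with single-valued Dini derivative, and let $\mathbb S(\Delta)$ hold. Choose $\psi$ and $\omega^0$ with $\psi(\omega^0)=b-g(x^0)$, and put $z=(x^0,\omega^0)$. Then $F(z)=y^0$, and (i) holds.

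To check (ii), let $v=(u,\omega)\ne0$ lie in $\ker F'(z)$. Since $\psi$ is an immersion, $u\ne0$. If $F''_v(z)=-F'(z)v'$ for some $v'$, then

$$F\big(z+tv+\tfrac12t^2v'\big)-y^0=o(t^2).$$

The values of $\psi$ lie in $K$, so this means $0\in W(u)$, contrary to $\mathbb S(\Delta)$.

Let $(\xi,\eta)\in\Delta$. The function $\langle\eta,\psi(\cdot)\rangle$ is nonnegative and vanishes at $\omega^0$, so its derivative there is zero. Together with $A^\top(\xi,\eta)=0$ this gives

$$\Delta\perp\operatorname{im}F'(z). \tag{9}$$

In particular, $\xi$ is orthogonal to $F_1'(z)(\ker F_2'(z))$. If $x^0\notin\Sigma$, then (iii) fails, and this space has dimension at least $m-1$. So all the vectors $\xi$ lie on one line. The cone $C'$ is pointed and nonzero, hence they lie on a ray $\mathbb R_+\xi^0$ with $\xi^0\in C'\setminus\{0\}$.

The last assertion now follows from Proposition 1. $\square$

The necessary part has the hypotheses of [12, Theorem 5]. It moves the choice of $\xi$, up to a factor, in front of both quantifiers. For polyhedral $K$ it says that one $\xi^0$ has the following property: for every critical $u$ and every $(y,z)\in(f,g)''_u(x^0)$ there is $(\theta\xi^0,\eta)\in\Delta$ with $\theta\ge0$ and

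$$\theta\langle\xi^0,y\rangle+\langle\eta,z\rangle\ge0 .$$

For two criteria, $Z$ has zero length and $\Sigma$ is countable.

The necessary part also gives information when the whole set of efficient values is $\mathcal H^{m-1}$-null. Take a reference point $a\notin Y$. Let $x^0$ locally minimize $\tau(x)=\min\{\tau\mid f(x)\in a+\tau c^*-C\}$ on the feasible set, and put $a^0=a+\tau(x^0)c^*$. For small $B$ containing $x^0$ in its interior, $V_B(\cdot,b)$ vanishes and is differentiable at $a^0\in f(x^0)+C$. It is nonpositive at $a^0+f(x)+c-f(x^0)$ for feasible $x\in B$ and $c\in C$, so (7) holds again. Thus, for almost every reference point, *every* local solution of the scalarized problem satisfies $\mathbb N(\Delta(\xi^0))$ for some $\xi^0$.

The idea of obtaining second-order multipliers from a value function is due to Rockafellar [19], who used special subgradients of it for smooth scalar problems. Here first-order differentiability is enough, because along the sequences (2) the image moves only by $O(t_j^2)$.

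## 5 Reversal of the sufficient conditions

Section 5 of [12] asks whether the sufficient conditions hold at every i-minimizer of order two that satisfies the qualification $\mathbb Q_{1,1}(x^0)$. This qualification concerns a direction $u$ with $g'(x^0)u$ on the boundary of the tangent cone, and an element $z\in g''_u(x^0)$ realized along a sequence $t_j$. If $\langle\eta,z\rangle\le0$ for all $(0,\eta)\in\Delta$, it requires feasible points $x^0+t_ju_j$ with $u_j\to u$. The answer is negative.

**Example 2** Let $C=K=\mathbb R_+$, $b=0$, $f(x)=x_2$ and $g(x)=(x_2-x_1^2)^2$. The feasible set is a parabola, and the origin is an i-minimizer of order two. Here $g''_u(0)=\{2u_2^2\}$, so the premise of $\mathbb Q_{1,1}$ forces $u_2=0$. Then $u_j=(u_1,t_ju_1^2)$ gives feasible points, and the qualification holds. But $u=(1,0)$ is critical and $\Phi''_u(0)=\{0\}$. Hence both $\mathbb S(\Delta)$ and the sufficient conditions of [12] fail.

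Similarly, $\eta$ cannot always be fixed at a prescribed level. This happens already for smooth scalar problems under the Mangasarian–Fromovitz condition, as in the example of Arutyunov and Anitescu [6, Example 3.1]. Both obstructions disappear almost everywhere. The use of monotonicity in the level follows Clarke's proof that almost every level is calm [8].

**Theorem 2 (Common multiplier and reversal at almost every level)** *Let $f$, $g$, $C$ and $K$ be as in Theorem 1. For almost every $b\in\mathbb R^p$ there is $Z_b\subset\mathbb R^m$ with $\mathcal H^{m-1}(Z_b)=0$ such that every w-minimizer $x^0$ of (1) with $f(x^0)\notin Z_b$ has the following properties.*

(a) *There is one pair $\lambda^0=(\xi^0,\eta^0)\in\Delta$, with $\xi^0\ne0$, such that $\langle\lambda^0,w\rangle\ge0$ for all $u$ and all $w\in W(u)$.*

(b) *The point $x^0$ is an i-minimizer of order two if and only if $\mathbb S(\Delta)$ holds.*

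(c) *Let $K$ be stratified and let the Dini derivative be single-valued at $x^0$. Then $x^0$ is an i-minimizer of order two if and only if $\mathbb S(\{\lambda^0\})$ holds. In that case $\Delta$ consists of the positive multiples of $\lambda^0$.*

**Proof.** We define three Lebesgue null subsets $Y_1,Y_2,Y_3$ of $\mathbb R^{m+p}$, each invariant under translation along $(c^*,0)$. By Fubini's theorem, for almost every $b$ the section of their union at $b$ is null. Let $Z_b$ be the set of efficient values in this section. Lemma 2 gives $\mathcal H^{m-1}(Z_b)=0$. So we may assume below that $y^0=(f(x^0),b)\notin Y_1\cup Y_2\cup Y_3$.

Fix $k^*$ such that the closed ball of radius $2$ about $k^*$ lies in $K$.

(a) A real function on an open box that is monotone in each coordinate is Fréchet differentiable almost everywhere [7]. Since $Q$ contains a basis, this applies to $V_B$ on $\mathbb R^m\times\operatorname{int}(g(B)+K)$. The boundary of $g(B)+K$ is null, since it meets each line of direction $k^*$ at most once. Let $Y_1$ be the set of points at which some $V_B$ is finite but not differentiable. It is null, and it is invariant by (5).

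Choose $B$ with $x^0\in\operatorname{int}B$ and $V_B(y^0)=0$, and put $\lambda^0=-\nabla V_B(y^0)$. By (5), $\langle\xi^0,c^*\rangle=1$ and

$$\langle\lambda^0,\Phi(x)+q-y^0\rangle\ge-o\big(\|\Phi(x)+q-y^0\|\big)\qquad(x\in B,\ q\in Q).$$

Hence $\lambda^0$ is nonnegative on every $W(u)$. Since $\operatorname{im}A-T\subset W(0)$, we also have $\lambda^0\in\Delta$.

(b) For $B\in\mathcal B$ and a positive integer $i$, let $E_{B,i}$ be the set of $y'=(a',b')$ for which there is $x'\in B$ with

$$g(x')\in b'-K,\qquad f(x')=a'+V_B(y')c^*,$$

and

$$d(f(x)-f(x'),-C)\ge\frac1i\|x-x'\|^2\quad\text{for all }x\in B\text{ with }g(x)\in b'-K. \tag{10}$$

By (5) this set is invariant. Let $Y_2$ be the union, over $B$ and $i$, of the points of $E_{B,i}$ that are not density points of its closure. By Lebesgue's density theorem, $Y_2$ is null.

Let $x^0$ be an i-minimizer of order two. For suitable $B$ and $i$ we have $x^0\in\operatorname{int}B$, $V_B(y^0)=0$ and $y^0\in E_{B,i}$. Since $y^0\notin Y_2$, it follows that $d(y,E_{B,i})=o(\|y-y^0\|)$ as $y\to y^0$. So for every small $\delta>0$ there is $y'=(a',b')\in E_{B,i}$ with

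$$\|y'-y^0-\delta(0,k^*)\|\le\delta .$$

Let $x'$ be the corresponding point. Since $V_B$ is differentiable at $y^0$, we have $\|f(x')-f(x^0)\|\le L\delta$ with $L$ independent of $\delta$.

Now let $x\in B$ satisfy $d(\Phi(x)-y^0,-Q)\le\delta$. By the choice of $k^*$, both $x$ and $x^0$ are feasible at the level $b'$. Applying (10) to each of them gives

$$\|x^0-x'\|^2\le iL\delta,\qquad\|x-x'\|^2\le i(1+L)\delta .$$

Thus $\|x-x^0\|^2\le4i(1+L)\delta$. This proves (4), and Proposition 1 gives $\mathbb S(\Delta)$. The opposite implication is part of that proposition.

(c) If $K$ is not stratified, put $Y_3=\emptyset$. Otherwise apply Lemma 3 to each map $F$ of (8), now taking the whole of $F$ as the first component, with no second component and with $\ell=m+p-2$. Let $Y_3$ be the union of the sets $F(E)+\mathbb R(c^*,0)$. It is countably $(m+p-1)$-rectifiable, hence null.

Let $x^0$ be an i-minimizer of order two. By (b), $\mathbb S(\Delta)$ holds. As in the proof of Theorem 1, conditions (i) and (ii) hold at a point $z=(x^0,\omega^0)$ with $F(z)=y^0$. Since $y^0\notin Y_3$,

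$$\operatorname{rank}F'(z)\ge m+p-1. \tag{11}$$

By (9), $\Delta$ lies on a line. As $Q'$ is pointed, $\Delta$ consists of the positive multiples of $\lambda^0$, and $\mathbb S(\Delta)$ becomes $\mathbb S(\{\lambda^0\})$. The converse follows from Proposition 1. $\square$

For $m=1$ the set $Z_b$ is empty, and we obtain a statement about nonlinear programming.

**Corollary 1** *Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ be $C^{1,1}$. For almost every $b$, every local minimizer $x^0$ of $f$ subject to $g(x)\le b$ has a Kuhn–Tucker multiplier $\eta^0$ such that*

$$y+\langle\eta^0,z\rangle\ge0\quad\text{for all critical }u\text{ and all }(y,z)\in(f,g)''_u(x^0).$$

*If the Dini derivative is single-valued at $x^0$, then quadratic growth at $x^0$ holds if and only if this inequality is strict for all critical $u\ne0$. In that case the gradients of the active constraints are linearly independent.*

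**Proof.** Only the last assertion is not contained in Theorem 2 and Lemma 1. Stratify $\mathbb R^p_+$ by its relatively open faces, and let $I$ be the set of active indices. Then (11) says that $\operatorname{rank}(f,g_I)'(x^0)\ge|I|$. By the Kuhn–Tucker equation, $f'(x^0)$ is a combination of the rows of $g_I'(x^0)$. So these rows are independent. $\square$

Spingarn and Rockafellar [20] obtain generic linear independence from Sard's theorem, for constraints of class $C^n$. Their second-order conclusions also use a linear perturbation of the objective, which makes quadratic growth itself generic. Corollary 1 makes no such claim, but it keeps the objective fixed and applies to $C^2$ data in every dimension.

## 6 Sharpness

An unconstrained problem is written in the form (1) with $g\equiv-1$, $K=\mathbb R_+$ and $b=0$. Then $\eta=0$ for every multiplier, and $\Delta(\xi^0)$ is at most a ray. We omit the constraint component in the next two examples.

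The first example shows that the dimension $m-2$ in Theorem 1 is attained.

**Example 3** Let $m\ge2$, $C=\mathbb R^m_+$ and $(x,s)\in\mathbb R\times\mathbb R^{m-2}$. With $\sigma=\sum_is_i$, put

$$f(x,s)=\big(2x|x|-x^2-\sigma,\ -2x|x|-x^2-\sigma,\ s\big).$$

The Dini derivative is single-valued everywhere. If $\delta=\max_if_i(x,s)$, then $s_i\le\delta$ and $x^2-\sigma\le\delta$. It follows that $x^2$ and all $|s_i|$ are at most $(m-1)\delta$. So the origin is an i-minimizer of order two, and by translation so is every point $(0,s)$.

The multipliers at these points satisfy $\xi_i=\xi_1+\xi_2$ for $i\ge3$. The critical directions $(\pm1,0)$ give the Dini derivatives $(2,-6,0)$ and $(-6,2,0)$. No multiplier is nonnegative on both. Thus $\Sigma$ must contain an $(m-2)$-dimensional plane, and $Z$ must contain its image.

With multivalued Dini derivatives the exceptional sets can be much larger. The construction below follows the idea of Whitney's example [22].

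**Example 4** By Assouad's embedding theorem [3], for some $n$ there are $L\geq 1$ and a curve $\gamma:[0,1]\to\mathbb R^n$ with

$$L^{-1}|s-s'|\le\|\gamma(s)-\gamma(s')\|^2\le L|s-s'| .$$

Let $\Gamma$ be its image. Let $h:[0,1]\to\mathbb R$ have all its difference quotients in $[1,2]$.

By Whitney's extension theorem [21, Chapter VI], there is $\varphi:\mathbb R^n\to\mathbb R^2$ with Lipschitz derivative such that $\varphi(\gamma(s))=(s,-h(s))$ and $\varphi'=0$ on $\Gamma$. Let $\rho$ be the square of the regularized distance to $\Gamma$ from the same chapter. It has a Lipschitz gradient and is comparable to $d(\cdot,\Gamma)^2$. Put $f=\varphi+M\rho\,(1,1)$ and $C=\mathbb R^2_+$.

For large $M$, if $\gamma(s')$ is a point of $\Gamma$ nearest to $x$, then $f_i(x)\ge f_i(\gamma(s'))+\|x-\gamma(s')\|^2$ for $i=1,2$. Hence, for some $\alpha>0$,

$$\max_i\big(f_i(x)-f_i(\gamma(s))\big)\ge|s-s'|+\|x-\gamma(s')\|^2\ge\alpha\|x-\gamma(s)\|^2 .$$

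So every point of $\Gamma$ is an i-minimizer of order two. At all these points $f'=0$, so every direction is critical and $\Delta=\mathbb R^2_+\setminus\{0\}$. The multipliers are nonunique over the whole curve of values $(s,-h(s))$. In particular, the necessary part of Theorem 1 does not follow from a uniqueness statement of Sard type.

Let $s_j\to s$ from the right, and let the difference quotients of $h$ between $s$ and $s_j$ tend to $\mu$. Write $\gamma(s_j)=\gamma(s)+t_ju_j$ with $\|u_j\|=1$. Then $t_j^2$ is comparable to $|s_j-s|$. Passing to a subsequence, we find a positive multiple of $(1,-\mu)$ in $f''_u(\gamma(s))$ for some unit vector $u$. Approach from the left gives in the same way a positive multiple of $(-1,\mu)$. We make two choices of $h$.

*Single-valuedness is needed.* For $h(s)=s$, positive multiples of both $(1,-1)$ and $(-1,1)$ occur at each $s\in(0,1)$. So $\mathbb S(\Delta(\xi^0))$ fails for every $\xi^0$ on a set of values of positive length. The hypothesis on the Dini derivative cannot be removed from Theorem 1 or from Theorem 2(c).

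*Any null set can be exceptional.* Let $G\subset(0,1)$ be Lebesgue null. Following Zahorski [23], choose open sets $(0,1)=G_1\supset G_2\supset\dots\supset G$ such that

$$|G_{j+1}\cap J|\le2^{-j}|J|$$

whenever $J$ is a subinterval of a component of $G_j$ and shares an endpoint with it. To do so, cut each component into intervals whose lengths halve towards its endpoints, and make $G_{j+1}$ small in each of them.

Let $h$ be the integral of the function equal to $2$ on $G_j\setminus G_{j+1}$ for even $j$, and equal to $1$ elsewhere. For $s\in G$, let $(\alpha_j,\beta_j)$ be the component of $G_j$ containing $s$. Its length tends to zero. The difference quotients of $h$ over $(s,\beta_j)$ tend to $2$ along even $j$, and those over $(\alpha_j,s)$ tend to $1$ along odd $j$.

A common multiplier at $\gamma(s)$ would satisfy $\xi_1\ge2\xi_2$ and $\xi_2\ge\xi_1$, which forces $\xi=0$. So $Z$ must contain $\{(s,-h(s))\mid s\in G\}$. In particular, for $m=2$ it can have Hausdorff dimension one and be residual in the curve of values.

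Finally, the stratification of $K$ cannot be omitted from Theorem 1, even for polynomial data.

**Example 5** Take $f$ from Example 4 with $h(s)=s$. Choose $M_1$ such that both functions $f_i+M_1\|\cdot\|^2$ are convex. Let $K$ be the closed cone generated by

$$\{(1,x,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^2\mid z_i\ge f_i(x)+M_1\|x\|^2,\ i=1,2\}.$$

With $C=\mathbb R^2_+$, minimize $z-M_1\|x\|^2(1,1)$ subject to $-(1,x,z)\in-K$. The objective is quadratic. The constraint is affine and has a Slater point, so it is metrically subregular.

Consider a feasible point $(x^0,z^0)$ with $x^0=\gamma(s)$, $0<s<1$, at which both inequalities are active. For a nearby feasible $(x,z)$, let $\delta$ be the larger increment of the two criteria. Example 4 gives $\delta\ge\alpha\|x-x^0\|^2$. Both increments are bounded below by $-O(\|x-x^0\|^2)$, so $\|z-z^0\|=O(\|x-x^0\|+\delta)$. Hence $(x^0,z^0)$ is an i-minimizer of order two.

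Approaching it through other points of the same kind, we find positive multiples of both $((1,-1),0)$ and $((-1,1),0)$ in the sets $W(u)$ with $u\ne0$. So $\mathbb S(\Delta(\xi^0))$ fails for every $\xi^0$ at uncountably many i-minimizers, although $m=2$.
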